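# The worst-case strength of primal cutting planes under bounded incompatibility degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rosat, Elhallaoui, Soumis and Lodi tighten the complementary problem of the Integral Simplex Using Decomposition with primal clique and odd-cycle cuts, on the columns of incompatibility degree at most $\iota$. We determine the worst-case factor by which another primal cut can remain violated. We assume that each row has a slack column and that no nonbasic column contains a column of the current solution. Column lengths are unrestricted. For fixed $\iota$ and a current solution with $p$ columns, the factor is $\Theta(1)$ for $\iota=2,3$, $\Theta(\log p/\log\log p)$ for $\iota=4$, and $\Theta(p^{1-1/\lfloor(\iota-1)/2\rfloor})$ for $\iota\ge5$. The upper bounds need only an explicit list of polynomially many clique cuts. The lower bounds survive the addition of all primal cuts of bounded Chvátal rank and all primal cuts with at most $p^{1/2-\varepsilon}$ basic or slack variables.

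**Key Words:** set partitioning, integral simplex, primal cutting planes, incompatibility degree, worst-case analysis, Chvátal rank.

## 1 Introduction

The Integral Simplex Using Decomposition (ISUD) of Zaghrouti et al. [17] addresses the Set Partitioning Problem (SPP) by moving from one integer solution to a better one. Its central step is a linear program over the feasible directions at the current solution, called the *complementary problem* (CP). The optimal direction of CP may lead to a fractional point.

Rosat et al. [15] remove such directions with *primal cuts*, that is, valid inequalities that are tight at the current solution. They separate two families, clique and odd-cycle cuts. They also restrict CP to the columns of *incompatibility degree* at most $\iota$, which break the task sequences of the current solution in at most $\iota$ places. On their largest instances, the benefit of the cuts is to prove *$\iota$-optimality*, meaning optimality for this restricted problem. They propose the study of further families of cuts as a next step. The possible gain depends on the following question.

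> **GAP.** Suppose that a direction uses columns of incompatibility degree at most $\iota$ and satisfies all primal clique and odd-cycle cuts. By what factor can it violate another primal cut?

We answer it up to constant factors for each fixed $\iota\ge2$, when tasks may be left uncovered at a cost and no nonbasic column contains a whole column of the current solution. The answer is constant up to degree three, nearly logarithmic at degree four, and polynomial from degree five on. Improving its order of growth requires cuts that have unbounded Chvátal rank and, at the same time, link polynomially many columns of the current solution.

Section 2 gives the definitions, the related work and a summary of the results. Section 3 proves the upper bounds. Section 4 limits what cuts of small rank or with few basic variables can achieve. Section 5 constructs the worst-case instances, and Section 6 concludes.

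## 2 Literature review and contribution statement

### 2.1 Notations

We consider

$$\min\{\boldsymbol c^T\boldsymbol x \mid \boldsymbol A\boldsymbol x=\boldsymbol e,\ \boldsymbol x\in\{0,1\}^n\},\tag{SPP}$$

where $\boldsymbol A\in\{0,1\}^{m\times n}$ has no zero column and $\boldsymbol e$ is the all-ones vector. Column $j$ covers the set of rows $\mathcal R_j$. We write $v(S)=\sum_{i\in S}v_i$, and $\chi^S$ for the incidence vector of $S$.

Let $\boldsymbol x^0$ be the current solution, $\mathcal P$ its support (the working basis), and $p=|\mathcal P|$. The sets $\mathcal R_l$, $l\in\mathcal P$, partition the rows. We call them *blocks* and identify $l$ with its block. As in [15], the rows are ordered so that each block is an interval. The incompatibility degree of a column [10, 15] is then the number of pairs of consecutive rows of a same block of which it covers exactly one.

Column $j$ *meets* $l$ if $\mathcal R_j\cap\mathcal R_l\neq\emptyset$. A *piece* of $j$ is a maximal interval of such an intersection. It is *outer* if it contains the first or last row of the block, and *inner* otherwise. Let $\mathcal B_j$ be the set of blocks in which $j$ has an inner piece.

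**Definition 1** For $\iota\ge2$, an *instance of degree $\iota$* is a pair $(\boldsymbol A,\boldsymbol x^0)$ in which all columns have incompatibility degree at most $\iota$, and

- **A1** each row $r$ has a designated nonbasic *slack column* $s(r)$ that covers only $r$;
- **A2** no nonbasic column covers a whole block.

For a problem with further columns, the instance is its restriction to degree at most $\iota$, so optimality in the instance is $\iota$-optimality. By A2, each inner piece of a nonbasic column contributes 2 to its degree, and each outer piece contributes 1.

Let $\mathcal J$ be the set of nonbasic columns other than the slack columns. Let $\mathcal J_r$ consist of those that cover row $r$, and $\mathcal J_{r,l}$ of those that cover $r$ and meet $l$. We use the coordinates

$$\boldsymbol d=\boldsymbol x_{\mathcal J},\qquad \boldsymbol y=\boldsymbol e-\boldsymbol x_{\mathcal P}.$$

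They determine the slack variables, since $x_{s(r)}=y_l-d(\mathcal J_r)$ for $r\in\mathcal R_l$. They preserve integrality and place $\boldsymbol x^0$ at the origin. The cone of feasible directions is

$$\Gamma=\{(\boldsymbol d,\boldsymbol y)\mid \boldsymbol d\ge\boldsymbol 0,\ d(\mathcal J_r)\le y_l\ \text{ for } l\in\mathcal P,\ r\in\mathcal R_l\},$$

and the linear relaxation is $\Gamma\cap\{\boldsymbol y\le\boldsymbol e\}$.

A *packing* is a set $T\subseteq\mathcal J$ of pairwise disjoint columns, and $\mathcal P(T)$ is the set of blocks that it meets. The integer solutions are the points $(\chi^T,\chi^U)$ with $T$ a packing and $\mathcal P(T)\subseteq U\subseteq\mathcal P$.

The *saving* of column $j$ is $w_j=\sum_{r\in\mathcal R_j}c_{s(r)}-c_j$. Substitution gives

$$\boldsymbol c^T(\boldsymbol x-\boldsymbol x^0)=\boldsymbol w_{\mathcal P}^T\boldsymbol y-\boldsymbol w_{\mathcal J}^T\boldsymbol d.\tag{1}$$

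CP minimizes (1) over a normalized section of $\Gamma$.

### 2.2 Primal cuts and the primal gap

In these coordinates, a primal cut reads

$$\boldsymbol\alpha^T\boldsymbol d\le\boldsymbol\beta^T\boldsymbol y.\tag{2}$$

It is valid exactly when $\boldsymbol\beta\ge\boldsymbol 0$ and $\alpha(T)\le\beta(\mathcal P(T))$ for every packing $T$.

The *order* of the cut is the number of nonzero entries of $\boldsymbol\beta$. A cut that can be written with at most $q$ basic or slack variables has order at most $q$, however many other variables it involves. The *rank* of the cut is the least $k$ such that it is valid for the $k$-th Chvátal closure of the linear relaxation.

Odd-cycle cuts have rank at most one. A clique that contains a slack column lies within a row, so its inequality has rank zero. Every other primal clique cut has the form $d(W)\le y_l$ and has order one. Among these are the $mp$ inequalities

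$$d(\mathcal J_{r,l})\le y_l\qquad\text{for every row } r \text{ and every block } l,\tag{3}$$

which we call *row–block cuts*. Let $\Gamma_{\rm RB}\subseteq\Gamma$ be the cone defined by (3) and $\boldsymbol d\ge\boldsymbol 0$. We often use that, on $\Gamma$, $d_j\le y_l$ whenever $j$ meets $l$.

**Definition 2** Let $\mathcal K$ be a family of primal cuts, and let $\Gamma(\mathcal K)$ be the set of directions of $\Gamma$ that satisfy them. The *primal gap* $\rho(\mathcal K)$ is the least $\rho\ge1$ such that $\boldsymbol\alpha^T\boldsymbol d\le\rho\,\boldsymbol\beta^T\boldsymbol y$ for all primal cuts (2) and all $(\boldsymbol d,\boldsymbol y)\in\Gamma(\mathcal K)$.

The primal gap tells when CP is certain to prove optimality. Say that $\boldsymbol x^0$ is *optimal with margin $\gamma$* if it is optimal after the savings of all columns of $\mathcal J$ are multiplied by $\gamma$.

**Proposition 1** *Let $\gamma\ge1$. Then $\gamma\ge\rho(\mathcal K)$ if and only if CP with the cuts $\mathcal K$ has nonnegative value for every real cost vector for which $\boldsymbol x^0$ is optimal with margin $\gamma$.*

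**Proof.** Put $\boldsymbol\alpha=\gamma\boldsymbol w_{\mathcal J}$ and $\boldsymbol\beta=\boldsymbol w_{\mathcal P}$. Every pair $(\boldsymbol\alpha,\boldsymbol\beta)$ arises from some cost vector. By (1), optimality with margin $\gamma$ means that (2) is valid. The value of CP is nonnegative exactly when $\boldsymbol\alpha^T\boldsymbol d\le\gamma\boldsymbol\beta^T\boldsymbol y$ on $\Gamma(\mathcal K)$. □

### 2.3 Related work

Primal separation is studied by Letchford and Lodi [12], Eisenbrand et al. [9], and Brandl and Schulz [7]. Walter and Weltge [16] study the size of exact extended formulations of the cone at a vertex. We know of no earlier bound on the strength of primal cuts in terms of the incompatibility degree.

Definition 2 adapts Goemans's worst-case comparison of inequalities [11] to a cone. The margin is a form of the stability of Bilu and Linial [5]. Its link with rounding, used in Lemma 1 below, follows Makarychev et al. [13]. The closest results are those of Angelidakis et al. [1] on stable instances of the independent set problem. Their bounds involve the maximum degree, the chromatic number or the planarity of the graph, none of which is controlled by $\iota$ and $p$.

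Our columns are unions of at most $\iota$ intervals. Bar-Yehuda et al. [4] show that the linear relaxation of such packing problems has integrality gap at most $2\iota$. That bound concerns the total saving and does not grow with $p$, so the ordinary integrality gap does not reveal the thresholds found here.

Several ingredients of the proofs have precedents.

- Sampling followed by deletion of conflicts is the alteration method; see Bansal et al. [3].
- Sampling with fractional powers of LP values, and gap instances built from random matchings, appear in the work of Charikar et al. [8] on Min-Rep.
- Arora et al. [2] use locally sparse random instances to defeat all inequalities of small support.
- A constant loss per closure is known for the ordinary gap of packing problems; see Pokutta and Stauffer [14] and Bodur et al. [6]. Proposition 2 is a primal counterpart.

### 2.4 Contribution statement

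Define

$$f_\iota(p)=\begin{cases}1&\text{if }\iota\in\{2,3\},\\[2pt] \log p/\log\log p&\text{if }\iota=4,\\[2pt] p^{\,1-1/\lfloor(\iota-1)/2\rfloor}&\text{if }\iota\ge5.\end{cases}$$

Asymptotic notation refers to $p\to\infty$, with constants that depend only on $\iota$ and, where it appears, $\varepsilon$.

Theorem 1 shows that the row–block cuts have primal gap $O(f_\iota(p))$ in every instance of degree $\iota$. They are given explicitly, so no maximum-weight clique has to be computed. Without any cut, the gap is bounded for $\iota=2$ but unbounded for $\iota=3$, even with two blocks.

Theorem 2 gives instances of polynomial size in which the gap remains $\Omega(2^{-k}f_\iota(p))$ after adding all primal cuts of rank at most $k$ and all primal cuts of order at most $p^{1/2-\varepsilon}$. For $\iota=4$, order $p^{1-\varepsilon}$ may be allowed. In particular, the two families of [15] together have worst-case primal gap $\Theta(f_\iota(p))$ under A1 and A2.

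## 3 Upper bounds with row–block cuts

### 3.1 Decomposition of a fractional direction

A *decomposition* of $\boldsymbol d$ on $F\subseteq\mathcal J$ assigns weights $\lambda_T\ge0$ to the packings $T\subseteq F$ so that $\sum_{T\ni j}\lambda_T=d_j$ for all $j\in F$. Its *weight* is $\sum_T\lambda_T$. Its *charge* to block $l$ is the total weight of the packings that contain a column $j$ with $l\in\mathcal B_j$.

Decompositions on disjoint sets of columns can be added, and their charges add. The *trivial* decomposition has $\lambda_{\{j\}}=d_j$. Columns with $d_j=0$ are ignored when we build decompositions, so every block that is met has $y_l>0$.

**Lemma 1** *Let $(\boldsymbol d,\boldsymbol y)\in\Gamma$ and $U\subseteq\mathcal P$. Suppose that a decomposition on $\mathcal J$ charges at most $\gamma y_l$ to each $l\in U$. Then $(\boldsymbol d,(\gamma+2)\boldsymbol y)$ satisfies every primal cut (2) with $Supp(\boldsymbol\beta)\subseteq U$.*

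**Proof.** A packing that meets $l$ without having an inner piece there covers the first or last row of $l$. Such packings have total weight at most $2y_l$. Hence

$$\boldsymbol\alpha^T\boldsymbol d=\sum_T\lambda_T\,\alpha(T)\le\sum_T\lambda_T\,\beta(\mathcal P(T))\le(\gamma+2)\,\boldsymbol\beta^T\boldsymbol y.\qquad\square$$

### 3.2 A rounding procedure

From now on, $C=4\iota(\iota+1)$.

**Lemma 2** *Let $(\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}$, $F\subseteq\mathcal J$ and $Y>0$ satisfy $d(F\cap\mathcal J_r)\le Y$ for all rows $r$. Let $1\le a\le\iota$, and let each $j\in F$ mark a set $M_j$ of at most $a$ blocks that it meets. Then there is a decomposition on $F$ of weight at most $CY$ in which, for each block $l$, the packings containing a column that marks $l$ have total weight at most*

$$C\,Y^{1-1/a}\,y_l^{1/a}.$$

**Proof.** Put $\eta=2/C$, $\varphi_l=\min\{1,y_l/Y\}^{1/a}$ and $\Phi(M)=\prod_{l\in M}\varphi_l$. Consider the following procedure.

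> **Algorithm 1: ROUND**
>
> 1. Activate each block $l$ independently with probability $\varphi_l$.
> 2. Draw each $j\in F$ whose marked blocks are all active, independently, with probability $\eta d_j/(Y\Phi(M_j))$.
> 3. Simultaneously discard every drawn column $j$ such that another drawn column covers the first row of a piece of $j$.
> 4. Return the remaining columns.

For $M\subseteq M_j$, the bound $|M|\le a$ gives

$$\frac1{Y\Phi(M)}\le\max\Big(\Big\{\frac1Y\Big\}\cup\Big\{\frac1{y_l}:l\in M\Big\}\Big)\le\frac1Y+\sum_{l\in M}\frac1{y_l}.\tag{4}$$

Since $d_j\le Y$ and $d_j\le y_l$ for $l\in M_j$, the first inequality shows that the probabilities in Step 2 are at most $\eta$. When two intervals overlap, one contains the first row of the other. The output is therefore a packing.

Column $j$ is drawn with probability $\eta d_j/Y$. Given this event, another column $j'$ is drawn with probability $\eta d_{j'}/(Y\Phi(M_j\cap M_{j'}))$. By (4) and (3), the conditional probability that another drawn column covers a given row $r$ is at most

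$$\eta\Big(\frac{d(F\cap\mathcal J_r)}Y+\sum_{l\in M_j}\frac{d(\mathcal J_{r,l})}{y_l}\Big)\le\eta(1+a).$$

Column $j$ has at most $\iota$ pieces, and $\iota\eta(1+a)\le1/2$. So $j$ is returned with probability at least $d_j/(CY)$.

Give each packing $CY$ times the probability that it is returned. The total weight is $CY$, and each $j$ is covered with weight at least $d_j$. A column that marks $l$ is returned only if $l$ is active, so the packings concerned have weight at most $CY\varphi_l\le CY^{1-1/a}y_l^{1/a}$. Finally, remove each $j$ from a suitable fraction of its packings to cover it with weight exactly $d_j$. This preserves both bounds. □

**Corollary 1** *If $(\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}$ and all columns of $F$ meet block $l$, then there is a decomposition on $F$ of weight at most $Cy_l$.*

**Proof.** By (3), Lemma 2 applies with $Y=y_l$ and $M_j=\emptyset$. □

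### 3.3 The bound for each degree

**Theorem 1** *In every instance of degree $\iota$ with $p$ blocks, the row–block cuts have primal gap $O(f_\iota(p))$. For $\iota=2$, the empty family already has primal gap $O(1)$.*

**Proof.** Let $(\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}$. By Lemma 1, it suffices to find a decomposition that charges $O(f_\iota(p))\,y_l$ to each block $l$. Columns with $\mathcal B_j=\emptyset$ are decomposed trivially and charge nothing. We divide the others into groups.

*Case $\iota\le3$.* Each column has one inner piece. Let $F_l$ be the group of columns with $\mathcal B_j=\{l\}$. By Corollary 1, it charges at most $Cy_l$ to $l$, and it charges no other block.

If $\iota=2$, the columns of $F_l$ lie inside $l$. For any $(\boldsymbol d,\boldsymbol y)\in\Gamma$, setting $\boldsymbol d$ to zero outside $F_l$ then gives a point of $\Gamma_{\rm RB}$. The same argument thus applies without cuts.

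*Case $\iota=4$.* Choose $l_j\in\mathcal B_j$ with least $y$-value. If $|\mathcal B_j|=2$, call the other block $h_j$; such a column meets no third block.

First take the columns with $|\mathcal B_j|=1$ or $y_{h_j}>p\,y_{l_j}$. Group them by $l_j$ and apply Corollary 1. A block $h$ is charged only by its own group and by groups of blocks $l$ with $y_l<y_h/p$. Its total charge is at most $2Cy_h$.

For the other columns, fix $\Lambda\ge2$ and group them by the least integer power $Y$ of $\Lambda$ with $Y\ge y_{h_j}$. Every row covered by group $Y$ lies in a block of $y$-value at most $Y$. Hence Lemma 2 applies with $a=1$ and $M_j=\{l_j\}$.

A block $l$ occurs as some $h_j$ in at most one group, whose weight is at most $C\Lambda y_l$. It occurs as some $l_j$ only in groups with $y_l\le Y<\Lambda p\,y_l$. There are at most $2+\log_\Lambda p$ of these, and each charges it at most $Cy_l$ in this role. Altogether, the charge to $l$ is at most

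$$C\,(4+\Lambda+\log_\Lambda p)\,y_l.$$

The choice $\Lambda=\max\{2,\sqrt{\ln p}\}$ gives the result.

*Case $\iota\ge5$.* Let $a=\lfloor(\iota-1)/2\rfloor\ge2$, so that $\iota\le2a+2$. Write $\langle t\rangle$ for the least integer power of 2 that is at least $t$, and put $\theta_j=\langle\min_{l\in\mathcal B_j}y_l\rangle$.

- If $|\mathcal B_j|\le a$, set $M_j=\mathcal B_j$ and $Y_j=\langle p\rangle\theta_j$.
- Otherwise $|\mathcal B_j|=a+1$, and $j$ meets no block outside $\mathcal B_j$. Choose $h_j\in\mathcal B_j$ with largest $y$-value. Set $M_j=\mathcal B_j\setminus\{h_j\}$ and $Y_j=\min\{\langle p\rangle\theta_j,\langle y_{h_j}\rangle\}$.

Group the columns by $(\theta_j,Y_j)$, and let $F$ be the group $(\theta,Y)$. Each of its columns meets a block of $y$-value at most $\theta$. If $Y=\langle p\rangle\theta$, then (3) gives

$$d(F\cap\mathcal J_r)\le\sum_{l:\,y_l\le\theta}d(\mathcal J_{r,l})\le p\theta\le Y.$$

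If $Y<\langle p\rangle\theta$, every block met by $F$ has $y$-value at most $Y$, and again $d(F\cap\mathcal J_r)\le Y$. So Lemma 2 applies to every group.

A block $l$ is marked only in groups with $\theta\le\langle y_l\rangle$ and $Y\le\langle p\rangle\theta$. Both parameters are powers of 2, and $\sum_{i\ge0}2^{-i(1-1/a)}<4$. Summing over $Y$ and then over $\theta$, the charge to $l$ through columns that mark it is at most

$$16\,C\,(\langle p\rangle\langle y_l\rangle)^{1-1/a}y_l^{1/a}\le64\,C\,p^{1-1/a}\,y_l.$$

Block $l$ occurs as some $h_j$ in at most one group for each $\theta\le\langle y_l\rangle$. These groups have total weight at most

$$C\langle y_l\rangle\sum_{i\ge0}\min\{\langle p\rangle2^{-i},1\}\le2C(\log_2p+3)\,y_l.$$

The total charge is $O(p^{1-1/a})\,y_l$. □

**Remark 1** Assumption A2 cannot be dropped, because whole blocks do not count towards the degree. Given a graph $G$, create one column per vertex, with a private row in a common block $0$. For each edge, create a two-row block covered entirely by the columns of both ends. All degrees are at most 2. The direction with $\boldsymbol d=\boldsymbol e$, $y_0=\omega(G)$ and $y_l=2$ elsewhere satisfies all primal clique cuts. It violates the primal cut $d(\mathcal J)\le\alpha(G)y_0$ by the factor $|V(G)|/(\alpha(G)\omega(G))$, where $\alpha(G)$ and $\omega(G)$ are the stability and clique numbers. This factor is unbounded on random graphs.

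## 4 Cuts of small rank or small order

We now show that two large families of primal cuts improve on the row–block cuts by at most a constant factor. For bounded rank this holds in every instance. For small order it holds in locally sparse instances.

### 4.1 Cuts of small rank

**Proposition 2** *If $(\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}$, then $(\boldsymbol d,2^k\boldsymbol y)$ satisfies every primal cut of rank at most $k$.*

**Proof.** Let $Q_k$ be the $k$-th Chvátal closure, and let

$$Z_k=\{(\boldsymbol d,\boldsymbol y)\mid \boldsymbol y\le\boldsymbol e,\ (2^k\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}\}.$$

A small positive multiple of the vector in the statement lies in $Z_k$, and primal cuts are homogeneous. It is therefore enough to prove $Z_k\subseteq Q_k$. This is clear for $k=0$. Assume it for $k$.

In the variables $(\boldsymbol x_{\mathcal J},\boldsymbol x_{\mathcal P})$, the polytope $Q_0$ is down-monotone. Over a down-monotone polytope, replacing the negative coefficients of an objective by zero does not change its maximum. Hence each closure is down-monotone and is described by nonnegativity and Chvátal–Gomory cuts with nonnegative coefficients. Such a cut for $Q_k$ reads

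$$\boldsymbol\alpha^T\boldsymbol d-\boldsymbol\beta^T\boldsymbol y\le\sigma,$$

where $\boldsymbol\alpha,\boldsymbol\beta\ge\boldsymbol 0$ and $\sigma$ are integral and the left side is less than $\sigma+1$ on $Q_k$. The origin lies in $Q_k$, so $\sigma\ge0$. Take $(\boldsymbol d,\boldsymbol y)\in Z_{k+1}$.

(i) *Suppose $\sigma\ge1$.* Since $(2\boldsymbol d,\boldsymbol y)\in Z_k$,

$$2(\boldsymbol\alpha^T\boldsymbol d-\boldsymbol\beta^T\boldsymbol y)\le2\boldsymbol\alpha^T\boldsymbol d-\boldsymbol\beta^T\boldsymbol y<\sigma+1\le2\sigma.$$

(ii) *Suppose $\sigma=0$.* Put $U=Supp(\boldsymbol\beta)$ and $\tau=\boldsymbol\beta^T\boldsymbol y$. Integrality of $\boldsymbol\beta$ gives $\tau\ge y(U)$. The cut is valid for the packing $\{j\}$, so every column $j$ with $\alpha_j>0$ meets a block of $U$. If $\tau=0$, all these columns have $d_j=0$ and the cut holds.

Otherwise, set $d'_j=2d_j/\tau$ for the columns that meet a block of $U$, and $d'_j=0$ for the others. Set $y'_l=y_l/\tau$ on $U$ and $y'_l=1$ elsewhere. Then $\boldsymbol y'\le\boldsymbol e$, and $2^kd'(\mathcal J_{r,l})\le y'_l$ for $l\in U$. For $l\notin U$,

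$$2^kd'(\mathcal J_{r,l})\le\sum_{u\in U}2^kd'(\mathcal J_{r,u})\le y(U)/\tau\le1.$$

Thus $(\boldsymbol d',\boldsymbol y')\in Z_k\subseteq Q_k$, and so $2\boldsymbol\alpha^T\boldsymbol d/\tau-1<1$. This gives $\boldsymbol\alpha^T\boldsymbol d<\boldsymbol\beta^T\boldsymbol y$.

In both cases the cut is satisfied, so $Z_{k+1}\subseteq Q_{k+1}$. □

### 4.2 Cuts of small order

**Definition 3** An instance is *$(q,\kappa)$-sparse* if, for every set $U$ of at most $q$ blocks, there are an ordering of $U$ and a union $X$ of at most $\kappa$ packings with the following property. For each $l\in U$, at most $\kappa$ columns of $\mathcal J\setminus X$ have inner pieces both in $l$ and in a later block of $U$.

**Proposition 3** *In a $(q,\kappa)$-sparse instance, if $(\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}$, then $(\boldsymbol d,(C+2\kappa+2)\boldsymbol y)$ satisfies every primal cut of order at most $q$.*

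**Proof.** Apply Definition 3 to $U=Supp(\boldsymbol\beta)$, and partition $X$ into at most $\kappa$ packings. On each such packing $T$, decompose $\boldsymbol d$ into its level sets $\{j\in T\mid d_j\ge t\}$, weighted by the measure of the corresponding values $t>0$. Only values $t\le y_l$ can charge $l$. So $X$ charges at most $\kappa y_l$.

Group the other columns with $\mathcal B_j\cap U\ne\emptyset$ by the last block of $\mathcal B_j\cap U$, and apply Corollary 1. A block $l\in U$ is charged at most $Cy_l$ by its own group. The other groups charge it only through at most $\kappa$ columns, each with $d_j\le y_l$.

The remaining columns are decomposed trivially and charge nothing to $U$. Lemma 1 concludes the proof. □

## 5 Worst-case instances

### 5.1 Hub instances and degree three

All our examples have the same form. Certain rows are *hubs*. Each column of $\mathcal J$ covers one hub, and one private row in each of some other blocks, called its *leaves*. No other column of $\mathcal J$ covers these private rows. A set of columns is then a packing exactly when their hubs are distinct.

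An *outer hub* is the first row of a two-row block whose second row is covered by no column of $\mathcal J$. In all other blocks, we insert padding rows before, between and after the hubs and private rows, so that each of these forms an inner piece. An unused block consists of two padding rows. Finally, we add the slack columns. Assumptions A1 and A2 hold.

**Proposition 4** *For every $N\ge2$, there is an instance of degree 3 with two blocks in which the primal odd-cycle cuts have primal gap at least $N/2$.*

**Proof.** Take one outer hub in block 1, and $N$ columns with this hub and with block 2 as their only leaf. The direction $\boldsymbol d=\boldsymbol e$, $\boldsymbol y=(N,2)$ lies in $\Gamma$. It violates the primal cut $d(\mathcal J)\le y_2$ by the factor $N/2$.

A primal odd cycle has $t\ge1$ basic and $t+1$ nonbasic vertices. If none is a slack column, the left side of its cut (2) equals $t+1$ and the right side is at least $2t$. If one is a slack column, it shares a single row with its two neighbors on the cycle. The remaining vertices form $t-1$ adjacent pairs, so the cut follows from the linear relaxation. □

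### 5.2 Degree four

The next instance has $L$ levels of blocks with geometrically decreasing $y$-values. A fractional direction earns one unit for each pair of levels and pays a constant for each level. A packing earns only a constant multiple of what it pays.

**Proposition 5** *Fix $0<\varepsilon<1$. For all large $p$, there is a $(p^{1-\varepsilon},3)$-sparse instance of degree 4, with $p$ blocks and $O(p^2)$ rows and columns, in which a point of $\Gamma_{\rm RB}$ violates a primal cut by a factor $\Omega(\log p/\log\log p)$.*

**Proof.** Let $L$ be the largest integer with $L^L\le p^{\varepsilon/3}$, so that $L=\Theta(\log p/\log\log p)$. Put $N=\lfloor p/L\rfloor$ and $D=\lceil L\ln p\rceil$. Take levels $V_1,\dots,V_L$ of $N$ blocks each, and leave the other blocks unused.

For all $i<i'$, each block of $V_i$ contains $D$ hubs of *type* $(i,i')$. Each such hub has $L^{i'-i}$ columns. Each of these has one leaf, chosen independently and uniformly in $V_{i'}$. All these columns have degree 4. At most $\Delta=DL^L$ columns have their hub in a given block, which gives the bound on the size.

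*Sparsity.* Fix a set $U$ of $s$ blocks. The probability that at least $2s$ columns have both hub and leaf in $U$ is at most $\binom{s\Delta}{2s}(s/N)^{2s}$. Summing over the at most $(\mathrm ep/s)^s$ choices of $U$ gives at most

$$\Big(\frac{\mathrm e^3p\,\Delta^2s}{4N^2}\Big)^s.$$

For $s\le p^{1-\varepsilon}$, the base is at most $p^{-\varepsilon/3+o(1)}$. So, with probability $1-o(1)$, every nonempty set of $s\le p^{1-\varepsilon}$ blocks spans fewer than $2s$ columns.

Each such set then has a block that lies in at most three of the columns it spans. Removing such blocks one at a time gives the ordering of Definition 3, with $X=\emptyset$. Taking $s=2$ also shows that at most three columns join any two blocks.

*Usable hubs.* Fix $i<i'$ and nonempty sets $S\subseteq V_i$ and $S'\subseteq V_{i'}$, of sizes $s$ and $s'$. Let $H$ count the hubs of type $(i,i')$ in $S$ that have a column with its leaf in $S'$. Then $H$ is binomial, with mean at most

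$$\mu=Ds\min\{1,L^{i'-i}s'/N\}.$$

Since $\mathbb E[2^H]\le\mathrm e^{\mu}$, we have $\Pr[H\ge2\mu+t]\le2^{-t}$. For $t=3(s+s')\ln p$, this is at most $p^{-2(s+s')}$. There are at most $p^{u}$ choices of $(i,i',S,S')$ with $s+s'=u$. Hence, with probability $1-o(1)$, all choices satisfy

$$H\le2\mu+3(s+s')\ln p.\tag{5}$$

This bound is trivial if $S$ or $S'$ is empty. Fix an outcome with both of the above properties.

*The cut.* Put $\alpha_j=L^i/(ND)$ for columns of type $(i,i')$, and $\beta_l=11L^i/N$ for $l\in V_i$. Unused blocks have $\beta_l=0$. Given a packing $T$, let

$$g_i=L^i\,|\mathcal P(T)\cap V_i|/N\le L^i,\qquad G=\sum_ig_i.$$

Each hub is used at most once. By (5) and $D\ge L\ln p$,

$$\alpha(T)\le2\sum_{i<i'}g_i\min\{1,L^{-i}g_{i'}\}+\frac3L\sum_{i<i'}(g_i+g_{i'}).$$

The last term is at most $3G$. We split the first sum in two.

- A pair with $g_{i'}\le L^{i-1}$ contributes at most $g_i/L$. These pairs contribute at most $G$ in total.
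- A pair with $g_{i'}>L^{i-1}$ contributes at most $\min\{L^i,g_{i'}\}$. For fixed $i'$, the indices with $L^i\le g_{i'}$ contribute at most $2g_{i'}$. At most one further index occurs, and it contributes at most $g_{i'}$. These pairs contribute at most $3G$ in total.

Thus $\alpha(T)\le2\cdot4G+3G=\beta(\mathcal P(T))$, and the cut is valid.

*The direction.* Put $d_j=L^{-i'}$ for columns of type $(i,i')$. Put $y_l=3L^{-i}$ for $l\in V_i$, and $y_l=0$ on unused blocks. The columns through a hub of type $(i,i')$ have total value $L^{-i}$, and at most three of them meet any block of $V_{i'}$. A private row lies in a single column $j$, and $d_j\le y_l$ for both blocks that $j$ meets. So (3) holds. Finally,

$$\boldsymbol\alpha^T\boldsymbol d=\binom L2,\qquad\boldsymbol\beta^T\boldsymbol y=33L,$$

and the ratio is $(L-1)/66$. □

### 5.3 Degree five and above

**Proposition 6** *Fix an integer $a\ge2$ and $0<\varepsilon<1/2$. There is a constant $\kappa$ such that, for all large $p$, there is a $(p^{1/2-\varepsilon},\kappa)$-sparse instance of degree $2a+1$, with $p$ blocks and $O(p^2)$ rows and columns, in which a point of $\Gamma_{\rm RB}$ violates a primal cut by a factor $\Omega(p^{1-1/a})$.*

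**Proof.** Put $N=\lfloor p/(a+1)\rfloor$, $s_0=N^{1-1/a}$ and $D=\lceil s_0\ln N\rceil$. For large $p$, we have $D\le\min\{N,2s_0\ln N\}$. Take parts $V_1,\dots,V_a$ of $N$ blocks each, with union $V$. Take $D$ further blocks with one outer hub each, and leave the rest unused.

A *transversal* is a set with one block from each part. For each hub, independently, choose a uniformly random partition of $V$ into $N$ transversals. Each transversal is the set of leaves of one column with that hub. There are $DN$ such columns, all of degree $2a+1$.

We use the inequality $N!/(N-t)!\ge(N/\mathrm e)^t$ for $t\le N$. With the independence of the hubs, it gives two bounds.

- (a) Any $t$ distinct prescribed pairs (hub, transversal) all occur as columns with probability at most $(\mathrm e/N)^{(a-1)t}$.
- (b) For two fixed parts, any $t$ distinct prescribed triples (hub, leaf in the first part, leaf in the second part) all occur with probability at most $(\mathrm e/N)^t$.

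*The cut.* Let $K=2\mathrm e^{a+1}$. Fix $U\subseteq V$ of size $s$ with $1\le s\le s_0$, and put $t=\lceil Ks\ln N\rceil$. By (a), the probability that at least $t$ columns have all their leaves in $U$ is at most

$$\binom{Ds^a}{t}\Big(\frac{\mathrm e}N\Big)^{(a-1)t}\le\Big(\frac{2\mathrm e^a\,s_0\,s^{a-1}}{KN^{a-1}}\Big)^t\le\mathrm e^{-t}\le N^{-Ks}.$$

There are at most $(aN)^s$ sets of size $s$. So, with probability $1-o(1)$, this happens for no such $U$.

In that case, a packing that meets $s\le s_0$ blocks of $V$ has at most $Ks\ln N$ columns. A packing that meets $s>s_0$ blocks of $V$ has at most $D\le2s\ln N$ columns. Hence

$$d(\mathcal J)\le K\ln N\cdot y(V)\tag{6}$$

is a primal cut.

*The direction.* Put $\boldsymbol d=\boldsymbol e$. Put $y_l=1$ on $V$, $y_l=N$ on the hub blocks, and $y_l=0$ elsewhere. Each hub has $N$ columns, and exactly one of them meets a given block of $V$. Each private row lies in one column. So (3) holds. This direction violates (6) by the factor

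$$\frac{DN}{aNK\ln N}\ge\frac{s_0}{aK}=\Omega(p^{1-1/a}).$$

*Sparsity.* Let $b=\lceil1/\varepsilon\rceil$. For $U\subseteq V$ and a pair $\pi$ of parts, consider the columns whose two leaves in $\pi$ both lie in $U$. Call such a column *$(U,\pi)$-crowded* if its hub has at least $b$ such columns.

Let $1\le s=|U|\le p^{1/2-\varepsilon}$. If exactly $t$ columns are $(U,\pi)$-crowded, they belong to at most $t/b$ hubs. There are at most $2^tD^{t/b}$ ways to choose these hubs and their numbers of columns, and at most $s^{2t}$ ways to choose the pairs of leaves. By (b), the probability of this event is at most

$$\big(2\mathrm eD^{1/b}s^2/N\big)^t\le N^{-\varepsilon t/2}$$

for large $p$. The sum over $t\ge4bs$ is at most $2N^{-2s}$. By a union bound, with probability $1-o(1)$, fewer than $4b|U|$ columns are $(U,\pi)$-crowded for all such $U$ and all $\pi$. Fix an outcome for which this holds and (6) is valid, and put $\kappa=2a^3b$.

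Now let $U$ be a set of at most $p^{1/2-\varepsilon}$ blocks. Blocks outside $V$ contain no inner piece of a column of $\mathcal J$, so we may assume $U\subseteq V$. We order $U$ by removing blocks one at a time. Let $U'$ be the set that remains, and call a column crowded if it is $(U',\pi)$-crowded for some $\pi$. There are at most $2a^2b|U'|$ crowded columns, each with $a$ leaves. So some $l\in U'$ is a leaf of at most $\kappa$ of them. Put into $X$ every column that is not crowded and has as leaves both $l$ and another block of $U'$. Label it with the pair of parts of these two leaves, and then remove $l$.

It remains to bound $X$. Fix a hub and a label $\pi$, and consider the first step at which a column of this hub receives this label. At that step, fewer than $b$ columns of the hub have both of their leaves in $\pi$ inside $U'$. Since $U'$ only shrinks, every column of the hub that ever receives label $\pi$ is among them. So each hub has at most $a^2b\le\kappa$ columns in $X$, and $X$ is a union of at most $\kappa$ packings. □

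### 5.4 The lower bound

**Theorem 2** *Fix $\iota\ge4$ and $0<\varepsilon<1/2$. Let $q=p^{1-\varepsilon}$ if $\iota=4$, and $q=p^{1/2-\varepsilon}$ otherwise. For all large $p$, there is an instance of degree $\iota$, with $p$ blocks and $O(p^2)$ rows and columns, with the following property. For every integer $k\ge0$, the family $\mathcal K$ of all primal cuts that have order at most $q$ or rank at most $k$ satisfies*

$$\rho(\mathcal K)=\Omega\big(2^{-k}f_\iota(p)\big).$$

**Proof.** Use Proposition 5 if $\iota=4$, and Proposition 6 with $a=\lfloor(\iota-1)/2\rfloor$ otherwise. We obtain a $(q,\kappa)$-sparse instance, with $\kappa$ constant, and a point $(\boldsymbol d,\boldsymbol y)\in\Gamma_{\rm RB}$ that violates a primal cut by a factor $\Omega(f_\iota(p))$.

Let $\gamma=\max\{2^k,C+2\kappa+2\}$. By Propositions 2 and 3, $(\boldsymbol d,\gamma\boldsymbol y)\in\Gamma(\mathcal K)$. This point violates the same cut by a factor $\Omega(f_\iota(p)/\gamma)$. □

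**Corollary 2** *Fix $\iota\ge2$. Over the instances of degree $\iota$ with $p$ blocks, the family of all primal clique and odd-cycle cuts has worst-case primal gap $\Theta(f_\iota(p))$.*

**Proof.** The family contains the row–block cuts, so Theorem 1 gives the upper bound. Each of its members has order one or rank at most one, so Theorem 2 gives the lower bound for $\iota\ge4$. For $\iota\le3$, the lower bound is $\rho\ge1$. □

**Remark 2** For $\iota=5$, the exponent $1/2$ in the bound on the order cannot be increased. Let $(\boldsymbol d,\boldsymbol y)\in\Gamma$ satisfy all primal cuts of order at most $q$, where $2\le q\le p$. Split $\mathcal P$ into $g=O(p/q)$ classes of at most $q/2$ blocks. Since $|\mathcal B_j|\le2$, each column can be assigned to a union $U$ of two classes that contains $\mathcal B_j$.

By Farkas' lemma, $(\boldsymbol d,\boldsymbol y_U)$ lies in the projection of the cone generated by the integer solutions. Hence there is a decomposition on the columns assigned to $U$ that charges at most $y_l$ to each $l\in U$, and nothing to the other blocks. Each block lies in $g-1$ such unions, so Lemma 1 gives $\rho\le g+1$. For $q=p^{1/2+\varepsilon}$, the gap therefore drops to $O(p^{1/2-\varepsilon})$.

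## 6 Conclusions

Under A1 and A2, the incompatibility degree determines the worst-case growth of the primal gap. Clique cuts turn an unbounded gap into a constant at degree three and into $\Theta(\log p/\log\log p)$ at degree four. At the limits $\iota=8$ and $\iota=10$ used in [15], they leave gaps $\Theta(p^{2/3})$ and $\Theta(p^{3/4})$. The row–block cuts alone attain these orders. Odd-cycle cuts, general clique cuts and all cuts of bounded rank do not improve them.

These are asymptotic worst-case statements, and the examples need long blocks. Indeed, the trivial decomposition shows that the primal gap never exceeds the largest number of rows in a block. We have not tested the row–block cuts numerically.

Two questions remain open. The first is whether some polynomially separable family, necessarily containing cuts of large order and unbounded rank, has constant primal gap at degree four. The second is the least order at which the polynomial gaps begin to decrease for $\iota\ge6$.

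## References

[1] Angelidakis, H., Awasthi, P., Blum, A., Chatziafratis, V., Dan, C.: Bilu–Linial stability, certified algorithms and the independent set problem. arXiv:1810.08414 (2018)

[2] Arora, S., Bollobás, B., Lovász, L., Tourlakis, I.: Proving integrality gaps without knowing the linear program. Theory of Computing 2, 19–51 (2006)

[3] Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: Solving packing integer programs via randomized rounding with alterations. Theory of Computing 8, 533–565 (2012)

[4] Bar-Yehuda, R., Halldórsson, M.M., Naor, J., Shachnai, H., Shapira, I.: Scheduling split intervals. SIAM Journal on Computing 36(1), 1–15 (2006)

[5] Bilu, Y., Linial, N.: Are stable instances easy? Combinatorics, Probability and Computing 21(5), 643–660 (2012)

[6] Bodur, M., Del Pia, A., Dey, S.S., Molinaro, M.: Lower bounds on the lattice-free rank for packing and covering integer programs. arXiv:1710.00031 (2017)

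[7] Brandl, L., Schulz, A.S.: Primal separation and approximation for the {0,1/2}-closure. arXiv:2311.03909 (2023)

[8] Charikar, M., Hajiaghayi, M., Karloff, H.: Improved approximation algorithms for label cover problems. Algorithmica 61(1), 190–206 (2011)

[9] Eisenbrand, F., Rinaldi, G., Ventura, P.: Primal separation for 0/1 polytopes. Mathematical Programming 95(3), 475–491 (2003)

[10] Elhallaoui, I., Metrane, A., Soumis, F., Desaulniers, G.: Multi-phase dynamic constraint aggregation for set partitioning type problems. Mathematical Programming 123(2), 345–370 (2010)

[11] Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Mathematical Programming 69, 335–349 (1995)

[12] Letchford, A.N., Lodi, A.: Primal separation algorithms. 4OR 1(3), 209–224 (2003)

[13] Makarychev, K., Makarychev, Y., Vijayaraghavan, A.: Bilu–Linial stable instances of max cut and minimum multiway cut. arXiv:1305.1681 (2013)

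[14] Pokutta, S., Stauffer, G.: Lower bounds for the Chvátal–Gomory rank in the 0/1 cube. Operations Research Letters 39(3), 200–203 (2011)

[15] Rosat, S., Elhallaoui, I., Soumis, F., Lodi, A.: Integral simplex using decomposition with primal cutting planes. Les Cahiers du GERAD G–2015–44 (2015)

[16] Walter, M., Weltge, S.: Extended formulations for radial cones. arXiv:1805.10325 (2018)

[17] Zaghrouti, A., Soumis, F., El Hallaoui, I.: Integral simplex using decomposition for the set partitioning problem. Operations Research 62(2), 435–449 (2014)
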